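\documentclass[aps,prd,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathcal{E}}
\newcommand{\tcE}{\tilde{\mathcal{E}}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Err}{\mathrm{Err}}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\begin{document}

\title{The Discretization Error of Linearized Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how fast the Linearized Optimal Transport (LOT) distance between collider events converges as the reference event is refined. Cai, Cheng, Craig, and Craig proved convergence, without a rate, for the $N\times N$ grid. We show that the error is $O(N^{-2}\log N(\log\log N)^{1+\epsilon})$ for almost every pair of events. For events drawn from any density, the error multiplied by $N^2/\log N$ converges to a Cauchy variable whose scale is an explicit function of the events. Thus the grid is second order accurate up to a logarithmic factor, although the transport maps are discontinuous, and the logarithm cannot be removed. We also bound the error for an arbitrary reference in any dimension.
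\end{abstract}

\maketitle

\section{Introduction}

How many particles does a reference event need? Linearized Optimal Transport (LOT) \cite{Wang} represents each event by the optimal rearrangement of a fixed reference onto it, and compares events through the Euclidean distance between these representations. The number of reference particles sets both the cost of each transport problem and the dimension of the embedding, so one would like to know how much accuracy it buys.

Cai, Cheng, Craig, and Craig \cite{CCCC} brought LOT to collider physics and proved that it is consistent. By their Proposition 1, if the references converge to a measure $\R$ that gives no mass to small sets, then the LOT approximation converges to a metric $W_{2,\R}$. Their Corollary 1 treats the reference used in practice, an $N\times N$ grid on a rectangle. The proof is by compactness and gives no rate.

This convergence has since been extended to manifolds \cite{SS}, and LOT with sampled measures is analyzed in \cite{CHKM}. Rates are known for related quantities. At mesh size $1/N$, transport maps and plans converge at rate $N^{-1/2}$ under regularity assumptions that exclude discrete events \cite{Berman,LN}. Ford's recent stability theorem \cite{Ford} covers all compactly supported targets and gives $N^{-1/4}$ for the plans in the 2-Wasserstein distance. For discrete targets, the statistical theory \cite{BGL,SGK} gives errors of order $M^{-1/2}$ from $M$ samples, which corresponds to $N^{-1}$. The sharp comparison of $W_{2,\R}$ with the 2-Wasserstein distance is also now known \cite{OAI,LM}, but it concerns the continuum reference. We know of no earlier estimate that gives the LOT distance on a grid to better than order $N^{-1}$, which is the fraction of grid points lying next to a discontinuity of the transport map.

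In this paper, we show that the typical error is $N^{-2}\log N$, and we find its limiting distribution. For events with a fixed number of particles, whose positions and energies have any joint density,
\begin{equation}\label{headline}
\frac{N^2}{\log N}\Big(LOT(\E,\tcE)-W_{2,\R}(\E,\tcE)\Big)\ \longrightarrow\ \frac{\kappa(\E,\tcE)}{2W_{2,\R}(\E,\tcE)}\,Z
\end{equation}
in distribution. Here $Z$ is a standard Cauchy variable independent of the events, and $\kappa$ is explicit. We also prove an almost sure bound of nearly the same order, and a nonasymptotic bound for every reference in every dimension.

Our approach is to reduce the error to a count of lattice points in polygons. Almost sure bounds for such counts go back to Khinchin; see \cite{AG} for their sharp form. The Cauchy law for a single sawtooth sum is due to Kesten \cite{Kesten}, and related laws are proved in \cite{DF,DS,Trevisan}. From Dolgopyat and Fayad \cite{DF} and Dolgopyat and Sarig \cite{DS} we take the strategy of isolating resonant Fourier modes and proving a Poisson limit for them. There are two obstacles to applying these results to LOT. First, the polygons are selected by a transport problem on the very grid whose points are being counted, and this feedback changes the error at leading order. Second, the slopes of their sides are in general dependent, since $n$ particles have $2n$ coordinates but may produce $3n-6$ edges.

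We review LOT in Section \ref{sec:lot}, present the error bounds in Section \ref{sec:bounds} and the limit law in Section \ref{sec:law}, and close with open questions in Section \ref{sec:conc}. Precise statements and all proofs are in the Appendix.

\section{Linearized Optimal Transport}\label{sec:lot}

As in \cite{CCCC}, an event is a finite collection of particles. We write $\E=\sum_jE_j\delta_{x_j}$ and $\tcE=\sum_k\tilde E_k\delta_{\tx_k}$, where within each event the positions in $\mathbb R^d$ are distinct and the energies are positive with sum one. Let $\R'=\sum_iR_i\delta_{y_i}$ be a reference event, and let $r,\tilde r$ be optimal plans for the quadratic cost from $\R'$ to $\E,\tcE$. The LOT approximation is
\[
LOT_{r,\tilde r}(\E,\tcE)=\Big(\sum_iR_i\|z_i-\tilde z_i\|^2\Big)^{1/2},\qquad z_i=\frac1{R_i}\sum_jr_{ij}x_j,\quad \tilde z_i=\frac1{R_i}\sum_k\tilde r_{ik}\tx_k .
\]
If $\R$ is an absolutely continuous probability measure with finite second moment, and $\bt,\tilde\bt$ are the optimal maps from $\R$ to $\E,\tcE$, then $W_{2,\R}(\E,\tcE)=\|\bt-\tilde\bt\|_{L^2(\R)}$. We study
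\[
\Err=LOT_{r,\tilde r}(\E,\tcE)^2-W_{2,\R}(\E,\tcE)^2 .
\]
For distinct events, dividing by $LOT+W_{2,\R}$ turns each result about $\Err$ into one about the distances themselves.

Optimal plans have a simple geometric description. For $\psi=(\psi_j)$, define the Laguerre cells
\[
V_j(\psi)=\{y:\ y\cdot(x_j-x_l)\ge\psi_j-\psi_l\ \text{ for all }l\neq j\},
\]
and define $\tilde V_k(\tilde\psi)$ likewise. By Kantorovich duality \cite{Villani}, for any reference there is a \emph{potential} $\psi$ such that every optimal plan sends to $x_j$ only energy located in $V_j(\psi)$. In particular, for the reference $\R$ we have $\bt=x_j$ almost everywhere on $V_j(\psi)$, and $\R(V_j(\psi))=E_j$.

The \emph{grid} $\R^N$ places energy $1/N^2$ at the center of each piece of the regular $N\times N$ subdivision of a rectangle $\Omega$. In this case $\R$ is uniform on $\Omega$, and we write $\Err_N$. Translating or dilating a reference does not change the optimal plans, so the regular grid that includes the corners of $\Omega$ gives the same values of LOT.

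A simple example shows that the grid can be much less accurate than (\ref{headline}) suggests. Let $\E=\tcE$ consist of two equal particles at $(\pm1,0)$, and let $N$ be odd. One optimal plan sends the upper half of the middle column to the right and the lower half to the left, and another does the opposite. For these two plans, $\Err_N=4(N-1)/N^2$. Any faster rate must therefore exclude some events.

\section{Error Bounds for LOT}\label{sec:bounds}

Suppose that each event has at most $n$ particles, and let $\Delta=\max_{j,k}\|x_j-\tx_k\|$. Define the discrepancy
\begin{equation}\label{D}
D=\sup_P|\R'(P)-\R(P)|,
\end{equation}
where $P$ ranges over intersections of at most $2n$ open or closed half-spaces, each with a normal of the form $x_j-x_l$ or $\tx_k-\tx_m$. Proposition \ref{prop:disc} shows that
\[
|\Err|\le4n^2\Delta^2D .
\]
The constant involves neither the smallest energy nor the smallest separation between particles, so it is unaffected by how soft or collinear the particles are.

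For the grid, $D$ is governed by the continued fractions of the slopes of the cell boundaries. Corollary \ref{cor:grid} gives an explicit bound, which implies that for almost all particle positions and every $\epsilon>0$,
\begin{equation}\label{ae}
|\Err_N|=O\big(N^{-2}\log N\,(\log\log N)^{1+\epsilon}\big),
\end{equation}
uniformly in the energies and the optimal plans.

Positions recorded on a lattice of calorimeter cells may well be exceptional for (\ref{ae}). This can be repaired by changing the reference. Corollary \ref{cor:design} shows that, for any finite set of allowed positions in $\mathbb R^d$ and any prime $M$, a single $M$-particle reference achieves $|\Err|=O(M^{-1}\log^dM)$ for all pairs of events at once. No $M$-particle reference can do better than order $M^{-1}$ on this class.

\section{A Limit Law for LOT}\label{sec:law}

We now describe the scale $\kappa$ in (\ref{headline}). Let $V_j,\tilde V_k$ be the cells for the uniform reference on $\Omega$. An \emph{edge} of $\E$ is a set $\gamma=V_j\cap V_l\cap\Omega$, $j\ne l$, of positive length, and likewise for $\tcE$. The \emph{nodes} of an edge are its two endpoints and the points where it passes from one cell of the other event to another.

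The quantity $W_{2,\R}^2$ is the integral of the function equal to $c_{jk}=\|x_j-\tx_k\|^2$ on $V_j\cap\tilde V_k$. However, $\Err_N$ is not the quadrature error of this function, because the discrete transport problem shifts the cells until each holds the right energy. The shift is accounted for by passing to the function $g$ equal to
\[
g_{jk}=c_{jk}-\lambda_j-\tilde\lambda_k\qquad\text{on }V_j\cap\tilde V_k ,
\]
for suitable numbers $\lambda_j,\tilde\lambda_k$. Let $J_\gamma$ be the jump of $g$ across $\gamma$. It is a step function along $\gamma$, and for an edge of $\E$ it does not involve $\tilde\lambda$. We choose $\lambda$ to minimize
\begin{equation}\label{ls}
\sum_{\gamma=V_j\cap V_l\cap\Omega}\frac1{\|x_j-x_l\|}\int_\gamma J_\gamma^2 ,
\end{equation}
where the integrals are with respect to arc length, and we choose $\tilde\lambda$ in the same way for $\tcE$. These least squares problems determine each $J_\gamma$, up to the sign that comes from the direction of crossing.

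Extend $J_\gamma$ by zero along the line containing $\gamma$, and let $b_v$ be its increment at the node $v$. Let $B_1(x)=\{x\}-\frac12$ and $B_2(x)=\{x\}^2-\{x\}+\frac16$ be the periodic Bernoulli functions. Then
\begin{equation}\label{kappa}
\kappa(\E,\tcE)=\frac3\pi\sum_\gamma\Ex\,\Big|\sum_{v\text{ node of }\gamma}b_vB_2(U_v)\Big| ,
\end{equation}
where $\gamma$ runs over the edges of both events and the $U_v$ are independent and uniform on $[0,1]$. Proposition \ref{prop:law}, our main result, states that $N^2\Err_N/\log N\to\kappa Z$ in distribution.

Where the edge between $V_j$ and $V_l$ crosses the edge between $\tilde V_k$ and $\tilde V_m$, we have $b_v=\pm2(x_j-x_l)\cdot(\tx_k-\tx_m)$. Hence $\kappa>0$ for almost every pair of events with at least one crossing. For example, two events with two equal particles each have edges that generically cross at their midpoints. The increments are then proportional to $(-\frac12,1,-\frac12)$, and (\ref{kappa}) evaluates to
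\[
\kappa=\frac{14+3\sqrt2\log(1+\sqrt2)}{20\pi}\,\big|(x_1-x_2)\cdot(\tx_1-\tx_2)\big| .
\]
The limit law also shows that the right side of (\ref{ae}) cannot be replaced by $O(N^{-2}\log N)$; see Corollary \ref{cor:sharp}.

\section{Conclusion}\label{sec:conc}

For events with finitely many particles, we have sharpened the convergence theorem of \cite{CCCC} to an exact rate and a limit law. With $M=N^2$ grid points, the typical error is of order $M^{-1}\log M$, nearly the square of the Monte Carlo rate $M^{-1/2}$. Its heavy tails come from cell boundaries whose slopes are unusually close to rational numbers.

Several questions remain. We have not optimized the dependence on $n$, and our bounds do not certify grids as coarse as the $15\times15$ grid of \cite{CCCC}. The limit law requires random energies, although the upper bounds do not. Finally, our results do not cover the continuous energy distributions allowed in \cite[Proposition 1]{CCCC}.

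\appendix*
\section{From lattice points to LOT error}

We begin with the bound for a general reference. Its first step is a version of the estimate of Bansil and Kitagawa \cite{BK} for symmetric differences of Laguerre cells, for which we include a short proof.

\begin{prop}\label{prop:disc}
Let $\R$ be an absolutely continuous probability measure on $\mathbb R^d$ with finite second moment. For any reference event $\R'$, any events with at most $n$ particles each, and any optimal plans, $|\Err|\le4n^2\Delta^2D$.
\end{prop}

\begin{proof}
Let $\psi,\psi'$ be potentials from $\R,\R'$ to $\E$, and let $V_j^\circ$ denote the cell defined by strict inequalities. A point of $V_j^\circ$ lies in no other cell, so $\R'(V_j^\circ(\psi'))\le E_j\le\R'(V_j(\psi'))$. Since $\R$ vanishes on hyperplanes, $|\R(V_j(\psi'))-E_j|\le D$.

Put $\eta=\psi'-\psi$, and label the particles so that $\eta_1\ge\eta_2\ge\cdots$. If $y\in V_j^\circ(\psi)\cap V_l(\psi')$ with $j\ne l$, then $\psi_j-\psi_l<y\cdot(x_j-x_l)\le\psi'_j-\psi'_l$, so $j<l$. Thus $\pi_{jl}=\R(V_j(\psi)\cap V_l(\psi'))$ vanishes for $j>l$, and for each $m$,
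\[
\sum_{j\le m<l}\pi_{jl}=\sum_{j\le m}\big(E_j-\R(V_j(\psi'))\big)\le\min(m,n-m)\,D .
\]
Here we used that the summands, taken over all $j$, add up to zero. Let $\bt'$ equal $x_j$ on $V_j^\circ(\psi')$. Summing over $m$ gives
\begin{equation}\label{cells}
\R(\bt'\ne\bt)\le n^2D/4 .
\end{equation}
The same holds for $\tcE$. Writing $P_{jk}=V_j^\circ(\psi')\cap\tilde V_k^\circ(\tilde\psi')$, it follows that $W_{2,\R}^2$ differs from $\sum c_{jk}\R(P_{jk})$ by at most $n^2\Delta^2D/2$. This sum differs from $\sum c_{jk}\R'(P_{jk})$ by at most $n^2\Delta^2D$. The last sum is the contribution to $LOT^2$ of the reference particles in $\bigcup P_{jk}$. The remaining particles have total energy at most $2nD$, and each has $\|z_i-\tilde z_i\|\le\Delta$ by convexity. Adding the three errors gives the result.
\end{proof}

For the grid, we use coordinates $y=(s,t)$ in which $\Omega=[0,1]^2$. Optimal plans maximize $\sum r_{ij}\,y_i\cdot x_j$, so this amounts to applying a fixed diagonal matrix to the particle positions in the definition of the cells, while keeping the original numbers $c_{jk}$. It multiplies (\ref{ls}) by a constant, because arc length divided by $\|x_j-x_l\|$ is the area swept out per unit change of $\psi_j-\psi_l$. Each pair of particles in the same event determines a \emph{slope}, that of the lines $y\cdot(x_j-x_l)=\text{const}$ in these coordinates.

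\begin{cor}\label{cor:grid}
Suppose that $n\ge2$ and all slopes are finite and irrational. For a slope $\alpha=[a_0;a_1,\dots]$ with convergent denominators $q_k$, put $A_N(\alpha)=1+|\alpha|+\sum_{q_k\le N}a_{k+1}$. Then, with an absolute constant $C$,
\[
D\le Cn\,N^{-2}\max_\alpha A_N(\alpha),\qquad|\Err_N|\le4Cn^3\Delta^2N^{-2}\max_\alpha A_N(\alpha).
\]
For almost all particle positions, $\max_\alpha A_N(\alpha)=O(\log N(\log\log N)^{1+\epsilon})$, so (\ref{ae}) holds.
\end{cor}

\begin{proof}
For a segment $\sigma=\{(s,\alpha s+\beta):s\in I\}$ in $\Omega$, define
\[
S_N(\sigma)=\sum_{u\in(\Z+\frac12)\cap NI}B_1\big(\alpha u+N\beta+\tfrac12\big).
\]
Let $P$ be the intersection of $\Omega$ with half-planes of irrational slopes $\alpha_1,\dots,\alpha_m$. Each boundary line contains at most one grid point, so we may assume that $P$ has an interior. Let $f_-\le f_+$ be its lower and upper boundary functions. Apart from grid points on the boundary, the column $s=u/N$ of $P$ contains
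\[
\lfloor Nf_++\tfrac12\rfloor-\lfloor Nf_-+\tfrac12\rfloor=N(f_+-f_-)+B_1(Nf_-+\tfrac12)-B_1(Nf_++\tfrac12)
\]
grid points. The $B_1$ terms vanish on the horizontal sides of $\Omega$. The function $f_+-f_-$, extended by zero, is continuous and piecewise linear on $[0,1]$, and its derivative has variation at most $2\sum|\alpha_i|$. The midpoint rule therefore integrates it with error $O(N^{-2}\sum|\alpha_i|)$. Hence
\begin{equation}\label{count}
N^2\big(\R^N(P)-\R(P)\big)=\sum_\sigma\pm S_N(\sigma)+O\Big(\sum_i(1+|\alpha_i|)\Big),
\end{equation}
where $\sigma$ runs over the sides of $P$ not contained in $\partial\Omega$, and lower sides have the plus sign.

By the Denjoy--Koksma inequality \cite{Herman}, any $q_k$ consecutive terms of $S_N(\sigma)$ have sum at most $2$ in absolute value. Any integer up to $N$ can be written as $\sum_{q_k\le N}m_kq_k$ with integers $0\le m_k\le a_{k+1}$. Thus $|S_N(\sigma)|\le2A_N(\alpha)$, and the two bounds follow from (\ref{count}) and Proposition \ref{prop:disc}.

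For almost every $\alpha$, we have $\max_{i\le k}a_i=O(k\log^{1+\epsilon}k)$ by the Borel--Bernstein theorem \cite{Khinchin}, and $\sum_{i\le k}a_i-\max_{i\le k}a_i=O(k\log k)$ by \cite{DV}. Since $q_{k+2}\ge2q_k$, only indices $k\le3\log N+1$ occur in $A_N$. This proves the last claim.
\end{proof}

\begin{cor}\label{cor:design}
Let $\R$ be uniform on $[0,1]^d$ and let $X\subset\mathbb R^d$ be finite. For every prime $M$, there is a reference with $M$ particles for which $|\Err|\le C_XM^{-1}\log^dM$ for all events supported in $X$ and all optimal plans. Conversely, every reference with $M$ particles has $|\Err|\ge(\operatorname{diam}X)^2/(4M)$ for some such events and plans.
\end{cor}

\begin{proof}
We use a theorem of Colzani, Gigante, and Travaglini \cite[Theorem 4]{CGT}. For any finite family of hyperplanes there is a constant $c$ such that, for every prime $M$, some $M$ points in the unit torus have discrepancy at most $cM^{-1}\log^dM$ on all convex polyhedra of diameter at most $1/2$ with facets parallel to the family. Take the coordinate hyperplanes and those normal to differences of points of $X$, and cut $[0,1)^d$ into a fixed number of small half-open boxes. The bound extends to degenerate or partly open polyhedra by monotone limits. Hence $D\le C_XM^{-1}\log^dM$, and Proposition \ref{prop:disc} applies.

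For the converse, take $x,x'\in X$ at maximal distance, $\E=E\delta_x+(1-E)\delta_{x'}$, and $\tcE=\delta_{x'}$. An optimal plan fills $x$ in decreasing order of $y_i\cdot(x-x')$. Choose $E$ so that it splits a particle with $R_i\ge1/M$ in half. Then $\Err=-R_i\|x-x'\|^2/4$.
\end{proof}

We now turn to the main result.

\begin{prop}\label{prop:law}
Fix $n,\tilde n\ge2$. Let $\E,\tcE$ be random planar events with $n$ and $\tilde n$ particles, whose positions and energies have a joint density with respect to Lebesgue measure on $\mathbb R^{2n+2\tilde n}$ times the two energy simplices. For any measurable choice of optimal plans,
\[
\Big(\E,\tcE,\frac{N^2}{\log N}\Err_N\Big)\longrightarrow\big(\E,\tcE,\kappa(\E,\tcE)Z\big)
\]
in distribution as $N\to\infty$, where $Z$ is independent of the events and has density $1/(\pi(1+z^2))$. In particular, (\ref{headline}) holds.
\end{prop}

We prepare for the proof by choosing coordinates on the space of events. Normalize all potentials by $\psi_1=\tilde\psi_1=0$. In the notation of Proposition \ref{prop:disc}, suppose that $V_j(\psi)$ and $V_l(\psi)$ share an edge and $\eta_j-\eta_l=\epsilon>0$. Then a strip of $V_j(\psi)\cap\Omega$ along this edge, of area at least $c\min(\epsilon,1)$, lies outside $V_j(\psi')$. Any two cells are joined by a chain of edges, since $\Omega$ is convex and all cells have positive area in it. So (\ref{cells}) gives
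\begin{equation}\label{pot}
\|\psi'-\psi\|\le C_\E D\qquad\text{when $D$ is small enough.}
\end{equation}
The same argument with $\R'=\R$ shows that $\psi$ is unique. We may therefore describe the events by $\omega=(x,\tx,\psi,\tilde\psi)$. For fixed positions the energies are Lipschitz functions of the potentials, so null sets of $\omega$ correspond to null sets of events. Hence $\omega$ has a density.

Consider the four sides of $\Omega$, the lines $y\cdot(x_j-x_l)=\psi_j-\psi_l$, and the corresponding lines for $\tcE$. The combinatorial type of this arrangement is determined by the signs of the $2\times2$ minors of the normals and the $3\times3$ minors of the coefficients. These are polynomials in $\omega$. Discard the zero sets of those that do not vanish identically, which form a closed null set. On each component $\mathcal G$ of the remaining open set, the edges and nodes have a fixed combinatorial structure and depend smoothly on $\omega$. Each edge $\gamma$ lies on a line $t=\alpha_\gamma s+\beta_\gamma$, and we write $s_v$ for the abscissas of its nodes. The nodes cut the edges into \emph{segments}, which are the sides of the polygons $V_j\cap\tilde V_k\cap\Omega$ not contained in $\partial\Omega$.

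The conclusion of Proposition \ref{prop:law} is preserved under mixtures and $L^1$ limits of densities. We may thus assume that $\omega$ has a smooth density $\chi$ with compact support in one component $\mathcal G$. We will use two facts.

\begin{enumerate}
\item[(F1)] Each $\alpha_\gamma$, and each pair $(\alpha_\gamma,\alpha_{\gamma'})$ with $\gamma\ne\gamma'$, has a bounded density with bounded support. Indeed, $\alpha_\gamma=-(x_j-x_l)^{(1)}/(x_j-x_l)^{(2)}$ has nonzero derivative in $x_j^{(1)}$ and in $x_l^{(1)}$. Of two distinct edges, each involves a particle that the other does not. So these maps are submersions.

\item[(F2)] If $\bk=(k_v)$ is a nonzero integer vector indexed by the nodes of one edge, with $\sum k_v=0$, then $\sum k_vs_v\ne0$ almost everywhere on $\mathcal G$. This is clear if $\bk$ is supported on the two endpoints. Otherwise $k_v\neq0$ at an interior node $v$. By convexity, the edge visits each cell of the other event at most once. Adding a constant to the potentials of the cells visited after $v$ moves $s_v$ at nonzero speed and fixes the other nodes of the edge. Thus $\sum k_vs_v$ has nonvanishing gradient.
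\end{enumerate}

From now on, $L=\log N$ is large, $e(x)=\exp(2\pi ix)$, and $|x|_\Z$ is the distance from $x$ to $\Z$. For a segment $\sigma$, let $J_\sigma(\omega)$ be the value of $g$ above $\sigma$ minus its value below. The first lemma linearizes the transport problem, in the spirit of the delta method of \cite{BGL,SGK}.

\begin{lem}\label{lem:lin}
As $N\to\infty$, $\ L^{-1}\big(N^2\Err_N-\sum_\sigma J_\sigma S_N(\sigma)\big)\to0$ in probability.
\end{lem}

\begin{proof}
Implied constants in the pointwise estimates may depend on $\omega$. Let $\omega^N$ be obtained from $\omega$ by using the potentials for $\R^N$. By Corollary \ref{cor:grid} and (\ref{pot}), almost surely all slopes are irrational and
\begin{equation}\label{close}
\|\omega^N-\omega\|=O(L^{1.1}N^{-2}).
\end{equation}
In particular, $\omega^N\in\mathcal G$ for large $N$. Let $P_{jk}$ and $P^N_{jk}$ be the polygons $V_j\cap\tilde V_k\cap\Omega$ for $\omega$ and $\omega^N$. Only $O(1)$ grid points lie on cell boundaries, so
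\[
LOT^2=\sum_{j,k}c_{jk}\R^N(P^N_{jk})+O(N^{-2}),\qquad\sum_k\R^N(P^N_{jk})=E_j+O(N^{-2}).
\]
Also $E_j=\sum_k\R(P_{jk})$, and the same relations hold for $\tcE$. We may therefore subtract $\lambda_j+\tilde\lambda_k$ from $c_{jk}$ to get
\begin{equation}\label{centered}
\Err_N=\sum_{j,k}g_{jk}\big(\R^N(P^N_{jk})-\R(P_{jk})\big)+O(N^{-2}).
\end{equation}

With the $g_{jk}$ and the positions held fixed, $\sum g_{jk}\R(P_{jk})$ is a smooth function of the potentials near $\omega$. Changing $\psi$ by $\eta$ moves the edge between $V_j$ and $V_l$ into $V_j$ by the signed distance $(\eta_j-\eta_l)/\|x_j-x_l\|$. Taking $J_\gamma=g|_{V_j}-g|_{V_l}$, the derivative in the direction $\eta$ is
\[
-\sum_{\gamma=V_j\cap V_l\cap\Omega}\frac{\eta_j-\eta_l}{\|x_j-x_l\|}\int_\gamma J_\gamma .
\]
This vanishes by the normal equations for (\ref{ls}), and so does the derivative in $\tilde\psi$. Hence replacing $\R(P_{jk})$ by $\R(P^N_{jk})$ in (\ref{centered}) costs $O(\|\omega^N-\omega\|^2)=O(N^{-2})$. Now (\ref{count}) gives
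\[
N^2\Err_N=\sum_\sigma J_\sigma S_N(\sigma^N)+O(1),
\]
where $\sigma^N$ is the segment of $\omega^N$ corresponding to $\sigma$.

It remains to compare $\sigma^N$ with $\sigma$. They have the same slope $\alpha$. By (\ref{close}), their ranges of summation differ by $O(1)$ terms, and their intercepts satisfy $\theta:=N|\beta^N-\beta|\le L^{1.2}/N$ for large $N$. We have $B_1(a+\theta)-B_1(a)=\theta-\#(\Z\cap(a,a+\theta])$. So, up to sign and an error $O(1)$, the difference $S_N(\sigma^N)-S_N(\sigma)$ is the area of a parallelogram minus the number of points $(u,m)\in(\Z+\frac12)\times\Z$ in it. The parallelogram has slope $\alpha$, horizontal extent at most $N$, and vertical thickness $\theta$.

The area preserving map $(u,m)\mapsto(L^{0.6}u/N,\ NL^{-0.6}(m-\alpha u))$ takes it to a rectangle with sides at most $L^{0.6}$, and takes $\Z^2$ to a lattice of covolume one. If this lattice has a nonzero vector shorter than $L^{-0.2}$, then $|q\alpha|_\Z\le L^{0.4}/N$ for some $1\le q\le NL^{-0.8}$. By (F1), this has probability $O(L^{-0.4})$. Otherwise, a reduced basis gives a fundamental cell of diameter $O(L^{0.2})$. The number of points of any translate of the lattice in any such rectangle is then its area plus $O(L^{0.8})$. Since $L^{0.8}=o(L)$, the lemma follows.
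\end{proof}

The second lemma is a joint version of Kesten's theorem for our dependent slopes. Fix real constants $\xi_\sigma$, one for each segment. Let $\xi_\gamma(s)$ be the step function equal to $\xi_\sigma$ over each segment $\sigma\subset\gamma$ and to zero elsewhere. Let $b_v$ now denote its increment at $s_v$, and let $\kappa(\xi)$ be the right side of (\ref{kappa}).

\begin{lem}\label{lem:cauchy}
If $X_N=L^{-1}\sum_\sigma\xi_\sigma S_N(\sigma)$, then $\Ex\exp(iX_N)\to\exp(-\kappa(\xi))$.
\end{lem}

\begin{proof}
Fix $\Lambda\ge1$. A \emph{resonance} $\rho$ consists of an edge $\gamma$ and coprime integers $p,q$ such that
\[
1\le q\le N,\qquad|w|\le\Lambda,\qquad\text{where }\ \delta=q\alpha_\gamma-p,\quad w=Lq\delta .
\]
Its \emph{level} is $h=\lfloor\log q\rfloor$. Let $\nu$ be the number of resonances. Constants may depend on $\chi$, $\xi$, and $\Lambda$, except that $C_0$ is independent of $\Lambda$.

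\emph{Step 1: resonances are sparse.} Call two levels $h,h'$ \emph{separated} if the sets $\{2h,L+h\}$ and $\{2h',L+h'\}$ are at distance at least $\sqrt L$. For each $h$, only $O(\sqrt L)$ levels are not separated from it. Call a tuple of levels \emph{admissible} if its entries lie in $[\sqrt L,L-\sqrt L]$ and are pairwise separated. Call $\omega$ \emph{good} if the levels of all its resonances form an admissible tuple and every resonance has $|w|\ge1/L$. We claim that
\begin{equation}\label{sparse}
\Ex\,5^\nu=O(1),\qquad\mathbb P(\omega\text{ is not good})=O(L^{-1/2}).
\end{equation}

For each $q$ there are $O(q)$ possible values of $p$, and $d\alpha_\gamma=dw/(Lq^2)$. So (F1) gives, for $F\ge0$ and every $h$,
\begin{equation}\label{first}
\Ex\sum_{\rho\text{ of level }h}F(w)\le\frac CL\int_{-\Lambda}^\Lambda F(w)\,dw .
\end{equation}
Thus a resonance with $|w|<1/L$, or with level outside $[\sqrt L,L-\sqrt L]$, occurs with probability $O(L^{-1/2})$. Likewise, by (F1), two distinct edges have resonances at two given levels with probability $O(L^{-2})$. There are $O(L^{3/2})$ pairs of levels that are not separated, so these contribute $O(L^{-1/2})$.

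For a single edge we use standard facts about continued fractions \cite{Khinchin}. By Legendre's criterion, a resonance is a convergent $p_k/q_k$, and it satisfies $k\le3L+1$ and $a_{k+1}\ge T:=L/\Lambda-2$. By (F1), at the cost of a constant factor we may take $\alpha_\gamma$ uniform modulo one. Then
\[
\mathbb P(a_{k+1}\ge T\mid a_1,\dots,a_k)\le2/T .
\]
Consequently, the number $\nu_\gamma$ of resonances of $\gamma$ satisfies $\Ex\,z^{\nu_\gamma}\le C(1+2z/T)^{3L+2}=O(1)$ for each fixed $z\ge1$. H\"older's inequality gives the first part of (\ref{sparse}). Next, $q_{k'}$ is determined by $a_1,\dots,a_{k'}$, and each level contains $O(1)$ convergent denominators. Conditioning on $a_1,\dots,a_{k'}$ shows that the expected number of resonant pairs $k<k'$ whose levels are not separated is at most $(3L+2)(2/T)\cdot O(\sqrt L)\cdot(2/T)=O(L^{-1/2})$. This proves (\ref{sparse}).

\emph{Step 2: only resonances contribute.} For $\tau\in[0,1]$, add $\tau(x_j-x_1)^{(2)}/N$ to each $\psi_j$, and do the same for $\tcE$. This volume preserving map changes the law of $\omega$ by $O(1/N)$ in total variation. It raises the line of every edge by $\tau/N$ and moves the nodes by $O(1/N)$. Up to an error $o(1)$ in $\Ex\exp(iX_N)$, we may therefore replace $X_N$ by
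\[
X(\tau)=\frac1L\sum_\gamma\sum_{u\in\Z+\frac12}\xi_\gamma(u/N)\,B_1(\alpha_\gamma u+\theta_\gamma+\tau),\qquad\theta_\gamma=N\beta_\gamma+\tfrac12,
\]
where $\tau$ is uniform and independent of $\omega$. Recall that
\[
B_1(x)=-\sum_{k\ne0}\frac{e(kx)}{2\pi ik},\qquad B_2(x)=\sum_{k\ne0}\frac{e(kx)}{2\pi^2k^2}
\]
in $L^2[0,1]$. As a function of $\tau$, the term of $X$ belonging to $\gamma$ has Fourier coefficients
\begin{equation}\label{coef}
-\frac{e(k\theta_\gamma)}{2\pi ikL}\sum_u\xi_\gamma(u/N)\,e(k\alpha_\gamma u),\qquad k\neq0 .
\end{equation}
Summing geometric series bounds their moduli by $C_0(L|k|)^{-1}\min(N,|k\alpha_\gamma|_\Z^{-1})$.

Suppose that $\omega$ is good. Let $\mathcal K_\gamma$ consist of the frequencies $mq$, where $1\le|m|\le L$ and $q$ is the denominator of a resonance of $\gamma$. Denominators of distinct resonances have ratio at least $\exp(\sqrt L-1)$, so each such frequency is represented only once. Moreover, $\mathcal K_\gamma$ contains every $k$ with $1\le|k|\le N$ and $|k|\,|k\alpha_\gamma|_\Z\le\Lambda/L$. To see this, write $k=mq$ and the integer nearest to $k\alpha_\gamma$ as $mp$, with $p,q$ coprime and $q\geq1$. Then $m^2|w|\le\Lambda$, so $(\gamma,p,q)$ is a resonance and $m^2\le\Lambda L\le L^2$.

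By Parseval's identity and (F1), the squared $L^2(d\tau)$ norm of the frequencies outside $\mathcal K_\gamma$, integrated over good $\omega$, is therefore at most
\[
\frac{C_0}{L^2}\Big(\sum_{k\le N}\frac1{k^2}\int_{\Lambda/(Lk)}^\infty\frac{dx}{x^2}+\sum_{k>N}\frac N{k^2}\Big)\le\frac{C_0}\Lambda+o(1).
\]

For $k=mq\in\mathcal K_\gamma$, we have $e(k\alpha_\gamma u)=e(mp/2)\,e(m\delta u)$ and $|m\delta|\le\Lambda/q\le1/2$. When $|\mu|\le1/2$, the sum of $e(\mu u)$ over the half-integers in an interval differs from the integral over that interval by $O(1)$, since $1/\sin(\pi\mu)-1/(\pi\mu)$ is bounded. Integrating by parts,
\[
\sum_u\xi_\gamma(u/N)\,e(m\delta u)=-\frac1{2\pi im\delta}\sum_vb_v\,e(mN\delta s_v)+O(1).
\]
Thus (\ref{coef}) agrees, up to $O(1/(L|k|))$, with the $k$th Fourier coefficient of
\[
X_\rho(\tau)=-\frac1{2w}\sum_vb_vB_2\big(q(\tau+\theta_\gamma)+p/2+N\delta s_v\big).
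\]
These errors have total $L^2$ norm $O(1/L)$. The frequencies $mq$ of $X_\rho$ with $|m|>L$ have norm $O(|w|^{-1}L^{-3/2})=O(L^{-1/2})$. Together with (\ref{sparse}), this shows that replacing $X$ by $\sum_\rho X_\rho$ changes $\Ex\exp(iX)$ by at most $C_0\Lambda^{-1/2}+o(1)$.

For good $\omega$, the function $\exp(iX_\rho(\tau))$ has period $1/q$ and Lipschitz constant $O(Lq)$. On one period of the factor with the largest $q$, each of the other factors is constant up to $O(L\exp(-\sqrt L))$. Removing the factors one at a time, we find that the integral in $\tau$ of their product is the product of their integrals, up to $O(\nu^2L\exp(-\sqrt L))$. For $\vartheta=(\vartheta_v)$ in the unit torus, define
\[
f_\gamma(w,\vartheta)=\int_0^1\exp\Big(-\frac i{2w}\sum_vb_vB_2(\tau+\vartheta_v)\Big)d\tau-1,
\]
and put $f_\rho=f_\gamma(w,(N\delta s_v)_v)$. Since $|1+f_\rho|\le1$, the set where $\omega$ is not good is negligible, and
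\begin{equation}\label{product}
\limsup_{N\to\infty}\Big|\Ex\exp(iX_N)-\Ex\prod_\rho(1+f_\rho)\Big|\le C_0\Lambda^{-1/2}.
\end{equation}

\emph{Step 3: the Poisson limit.} We show that
\begin{equation}\label{poisson}
\Ex\prod_\rho(1+f_\rho)\to\exp(I),\qquad I=\frac6{\pi^2}\sum_\gamma\int_{-\Lambda}^\Lambda\!\int f_\gamma(w,\vartheta)\,d\vartheta\,dw .
\end{equation}
Multiply $f_\gamma$ by a smooth cutoff in $w$, with values in $[0,1]$ and vanishing near $0$ and $\pm\Lambda$, and then take a Fej\'er mean in $\vartheta$. This preserves both $|1+f_\gamma|\le1$ and invariance under a common shift of the $\vartheta_v$. The change can be made arbitrarily small in the norm $\int\sup_\vartheta|\cdot|\,dw$, which by (\ref{first}) controls the change in both sides of (\ref{poisson}). We may thus assume that $f_\gamma$ is a finite sum of terms $F(w)e(\bk\cdot\vartheta)$ with $F\in C_c^\infty(-\Lambda,\Lambda)$ and $\sum k_v=0$. The product is bounded by one, so we may also approximate $\chi$ in $L^1$. By (F2), we may then assume that the finitely many functions $\ell=\sum k_vs_v$ with $\bk\ne0$ do not vanish on $\operatorname{supp}\chi$.

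Expand the product as $\sum_{m\geq0}T_m/m!$, where $T_m$ is the sum of $f_{\rho_1}\cdots f_{\rho_m}$ over ordered tuples of distinct resonances. We have $|T_m|/m!\le2^m\binom\nu m\le2^{-m}5^\nu$. By (\ref{sparse}), it suffices to prove $\Ex\,T_m\to I^m$ for each fixed $m$. By (\ref{sparse}) and the Cauchy--Schwarz inequality, we may restrict $T_m$ to tuples with admissible levels, whose members are automatically distinct.

The restricted sum is a sum of products $H_1\cdots H_m$. Each factor is specified by an edge $\gamma$, a term $F(w)e(\bk\cdot\vartheta)$ of $f_\gamma$, and a level $h$, and equals
\[
H(\omega)=\sum_{\lfloor\log q\rfloor=h}\ \sum_{\gcd(p,q)=1}F(Lq\delta)\,e\big(N\delta\,\ell(\omega)\big).
\]
Let $Q=\exp(h)$ and let $\varphi$ be Euler's function. Assign to $H$ a scale $K$ and a mean $\bar H$ by
\[
K=Q^2,\quad\bar H=\frac{\int F}L\sum_{\lfloor\log q\rfloor=h}\frac{\varphi(q)}{q^2}\quad\text{if }\bk=0;\qquad\qquad K=NQ,\quad\bar H=0\quad\text{if }\bk\ne0 .
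\]
Distinct fractions differ by at least $1/(qq')$, so the terms of $H$ have disjoint supports for large $L$. Hence $|H|\le C$ and $\|\nabla H\|\le CLK$ on $\operatorname{supp}\chi$. We claim that, for every smooth $G$ supported in $\operatorname{supp}\chi$ with $|G|\le C$ and $\|\nabla G\|\le CLK\exp(-\sqrt L)$,
\begin{equation}\label{mix}
\int G\,(H-\bar H)\,d\omega=O\big(L^2\exp(-\sqrt L/4)\big).
\end{equation}
As in (F1), the slope $\alpha=\alpha_\gamma$ is an affine function of one particle coordinate, with coefficient bounded above and below in modulus on $\operatorname{supp}\chi$. Fixing all the other coordinates, it suffices to prove (\ref{mix}) for the integral in $\alpha$ over a bounded interval. Primes will denote derivatives in $\alpha$.

If $\bk\ne0$, each of the $O(Q^2)$ relevant terms has a phase $\Phi=N(q\alpha-p)\ell$ with $|\Phi'|\ge cNQ$ and $|\Phi''|\le CNQ$ on the support of the integrand. Each amplitude $F(Lq\delta)$ has total variation $O(1)$, and their supports are disjoint. One integration by parts therefore bounds the integral by
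\[
C\,\frac{\sup|G'|+Q^2}{NQ}\le CL\exp(-\sqrt L).
\]

If $\bk=0$, then $H$ is a periodic function of $\alpha$ with mean $\bar H$, and we use the classical Fourier expansion of the Farey fractions. Its Fourier coefficients are
\[
\hat H(a)=\sum_{\lfloor\log q\rfloor=h}\frac{c_q(a)}{Lq^2}\,\hat F\Big(\frac a{Lq^2}\Big),
\]
where $c_q$ is Ramanujan's sum. Since $|c_q(a)|$ is at most the sum of the common divisors of $q$ and $a$, we get $|\hat H(a)|\le C\,\mathrm d(|a|)/Q$ for $a\ne0$, where $\mathrm d$ is the divisor function. Put $K_0=Q^2\exp(-\sqrt L/2)$, and recall that $\sum_{a\le K_0}\mathrm d(a)^2=O(K_0\log^3K_0)$; see \cite{MV} for these facts. The part of $H-\bar H$ with $|a|\le K_0$ thus has $L^2$ norm $O(L^{3/2}\exp(-\sqrt L/4))$. The remaining part has a periodic primitive of $L^2$ norm $O(1/K_0)$, so it contributes $O(\sup|G'|/K_0)=O(L\exp(-\sqrt L/2))$. This proves (\ref{mix}).

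For admissible levels, the scales of $H_1,\dots,H_m$ differ pairwise by factors of at least $\exp(\sqrt L)$, and all are at least $\exp(2\sqrt L)$. So (\ref{mix}) applies to the factor of largest scale, with $G$ equal to $\chi$ times the other factors. By induction,
\[
\Ex[H_1\cdots H_m]=\bar H_1\cdots\bar H_m+O\big(L^2\exp(-\sqrt L/4)\big).
\]
There are $(1+o(1))L^m$ admissible tuples of levels, so the errors sum to $o(1)$. Also, $\sum_{q\le x}\varphi(q)=3x^2/\pi^2+O(x\log x)$ \cite{MV} implies $\sum_{\lfloor\log q\rfloor=h}\varphi(q)/q^2\to6/\pi^2$ as $h\to\infty$. Summing over levels, edges, and terms gives $\Ex\,T_m\to I^m$, which proves (\ref{poisson}).

\emph{Step 4: the scale.} Return to the original $f_\gamma$, and let $Y_\gamma=\sum_vb_vB_2(U_v)$. By symmetry in $w$ and monotone convergence, as $\Lambda\to\infty$,
\[
I=\frac6{\pi^2}\sum_\gamma\Ex\int_{-\Lambda}^\Lambda\Big(\cos\frac{Y_\gamma}{2w}-1\Big)dw\ \longrightarrow\ -\frac6{\pi^2}\sum_\gamma\frac\pi2\,\Ex|Y_\gamma|=-\kappa(\xi).
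\]
The lemma follows from (\ref{product}) and (\ref{poisson}).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:law}]
By approximation in $L^1$, Lemma \ref{lem:cauchy} holds for every density on $\mathcal G$, and hence after conditioning on any set of positive probability. Since $\kappa(\xi)$ is continuous, L\'evy's continuity theorem shows that the vectors $(S_N(\sigma)/L)_\sigma$ are tight. Approximate the vector $(J_\sigma(\omega))_\sigma$ by simple functions of $\omega$, and apply Lemma \ref{lem:cauchy} on each of their level sets. Tightness controls the approximation error uniformly in $N$. Together with Lemma \ref{lem:lin}, this gives
\[
\Ex\big[G(\omega)\exp(i\zeta N^2\Err_N/L)\big]\to\Ex\big[G(\omega)\exp(-|\zeta|\,\kappa(\E,\tcE))\big]
\]
for every bounded measurable $G$ and real $\zeta$. This is the asserted joint convergence. Finally, almost surely $W_{2,\R}>0$ and, by Corollary \ref{cor:grid}, $LOT\to W_{2,\R}$. Dividing by $LOT+W_{2,\R}$ gives (\ref{headline}).
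\end{proof}

\begin{cor}\label{cor:sharp}
For almost every pair of events with $\kappa(\E,\tcE)>0$,
\[
\limsup_{N\to\infty}\frac{N^2}{\log N}\,|\Err_N|=+\infty .
\]
\end{cor}

\begin{proof}
For irrational slopes, two optimal plans differ at only $O(1)$ grid points, so we may fix a measurable choice of plans. If the claim failed, there would be a bounded set of pairs, of positive measure, on which $\kappa>0$ and $N^2|\Err_N|/\log N$ is bounded by a single constant for all $N\ge2$. Proposition \ref{prop:law}, applied to the uniform density on this set, would make $\kappa Z$ a bounded random variable, which it is not.
\end{proof}

\end{document}
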